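# Estimation of a symmetric shape when the center is unknown: a crystallographic restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo (1985) proved that the shape of a symmetric distribution with finite Fisher information can be estimated as well without knowing the center as with it, uniformly on shrinking Hellinger balls. We show that this fails on Kolmogorov balls with radii of the same order. Over all shapes, the exponent in the Dvoretzky–Kiefer–Wolfowitz inequality falls from 8 to 2. We then consider symmetry under a fixed compact group of orthogonal maps with no nonzero fixed vector, and measure error on half-spaces. Lo's conclusion holds uniformly over all shapes, with no regularity assumption, if and only if the group avoids an explicit lattice condition. For $k$-fold rotational symmetry in the plane this means $k\ge5$. For cyclic groups acting freely on the sphere, we find, up to logarithmic factors, the best rate at which the known-center estimator can be reproduced. Every rational exponent in $[1/2,3/4]$ occurs.

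*Key words and phrases.* Adaptive estimation, asymptotically minimax estimators, group symmetry, half-spaces, lattices.

## 1. Introduction and main results

Dvoretzky, Kiefer and Wolfowitz (1956) established the asymptotic minimax property of the empirical distribution function (e.d.f.). Millar (1979) showed that the symmetrized e.d.f. takes its place under symmetry about a known point. Both results are uniform over whole classes of continuous distributions.

Lo (1985), reversing a question of Stein (1956), asked whether ignorance of the center makes the shape harder to estimate. He proved that it does not, uniformly on Hellinger balls of radius $c/\sqrt n$ about a shape with finite Fisher information. The general theories of Begun et al. (1983) and Klaassen and Putter (2005) are also local. Adaptive estimation of the *center* is known not to be uniform (Klaassen, 1978; Compton and Valiant, 2025). This leaves the matter open for the shape, because symmetrization cancels an error in the center to first order.

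We ask two questions.

(I) Does Lo's conclusion hold uniformly over all shapes, or at least on Kolmogorov balls?

(II) For which other kinds of symmetry does it hold uniformly, and with what remainder?

Let $K$ be a closed subgroup of $O(d)$ with no nonzero fixed vector, and let $dg$ be its Haar probability measure. Thus $\int g\,dg=0$. A *shape* is a $K$-invariant probability measure $P$ on $R^d$. We observe independent $X_1,\dots,X_n$ with $X_i-\theta\sim P$. Lo's case, which we call *the line*, is $d=1$, $K=\{\pm1\}$.

An estimator $T$ assigns a statistic $T(H)$ to each closed half-space $H$. Its error is $\|T-P\|=\sup_H|T(H)-P(H)|$, which for distributions on the line is the Kolmogorov distance. Expectations are outer where necessary. With $P_n$ the empirical measure, put

$$\hat P_n(A;t)=\int P_n(t+gA)\,dg .$$

When $\theta$ is known, the natural estimator is $\hat P_n(\cdot;\theta)$; see Beran and Millar (1997) for such models. The answers depend on the following property.

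**DEFINITION.** The group $K$ is *resonant* if there are $\xi,\delta\in R^d$ and a noninteger $\alpha$ such that

$$\langle g\xi,\delta\rangle\equiv\alpha\pmod 1\qquad\text{for all }g\in K.\tag{1.1}$$

The line is resonant, with $\xi=1$ and $\delta=\alpha=1/2$.

Let $P_0$ be a shape whose density $f$ has finite Fisher information, meaning that $\sqrt f$ has a square integrable weak gradient. Let $I(f)$ be the information matrix. Put $W(H)=\int G(gH)\,dg$, where $G$ is the $P_0$-Brownian bridge. For a bounded, continuous, nondecreasing loss $\ell\ge0$, define

$$R=\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_T\ \sup E\,\ell(\sqrt n\|T-P\|),$$

where the supremum is over shapes with $\|P-P_0\|\le c/\sqrt n$ and centers with $|\theta|\le c/\sqrt n$. Let $R^0$ be the same quantity when $\theta=0$ is known. Write $\Phi$ for the standard normal distribution function.

**THEOREM 1.** *Let $P_0$ and $\ell$ be as above. For every $K$, $R^0=E\ell(\|W\|)$. If $K$ is resonant, there is $\tau=\tau(K,f)>0$ such that*

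$$R\ \ge\ R^0+\Phi(-s/\tau)\,E[\ell(s)-\ell(\|W\|)]_+\qquad\text{for all }s>0.\tag{1.2}$$

*In that case $R>R^0$ whenever $\ell$ is strictly increasing. On the line one may take $\tau=\max f/\sqrt{I(f)}$.*

So the answer to (I) is negative at every shape that Lo's theorem covers. The loss can be large.

**THEOREM 2.** *On the line, let $\pi_n(x)=\inf_T\sup_{P,\theta}\Pr\{\sqrt n\|T-P\|>x\}$, the supremum being over all shapes and centers. For every $x>0$,*

$$\Phi(-2x)\le\liminf_n\pi_n(x)\le\sup_n\pi_n(x)\le2e^{-2x^2}.$$

*When $\theta$ is known, the corresponding quantity is at most $2e^{-8x^2}$.*

The exponent 2 is that of the ordinary e.d.f. At high confidence, therefore, the fourfold saving in sample size due to symmetry is lost with the center.

For (II), we measure how closely the known-center estimator can be reproduced, uniformly over all shapes and centers:

$$e_n(K)=\inf_T\ \sup_{P,\theta}\ E\|T-\hat P_n(\cdot;\theta)\| .$$

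Bounds on $e_n(K)$ are for large $n$, with constants depending only on $K$. Each upper bound below is attained by $\hat P_n(\cdot;\hat\theta_n)$, with $\hat\theta_n$ as constructed in Section 2.

**THEOREM 3.** (i) *If $K$ is resonant, then $e_n(K)\asymp n^{-1/2}$.*

(ii) *If $K$ is not resonant, then $e_n(K)=O(n^{-1/2-\gamma})$ for some $\gamma=\gamma(K)>0$. Consequently, for $\ell$ as above, the risks of $\hat P_n(\cdot;\hat\theta_n)$ and $\hat P_n(\cdot;\theta)$ differ by $o(1)$ uniformly over all shapes and centers, and $R=R^0$.*

(iii) *If $\sum m_ig_i=0$ for some $g_i\in K$ and integers $m_i$ with sum one, then $e_n(K)=O(n^{-3/4}\sqrt{\log n})$. For every finite $K$, $e_n(K)\ge c\,n^{-3/4}\sqrt{\log n}$.*

**COROLLARY.** *Among groups with no nonzero fixed vector, $e_n(K)=o(n^{-1/2})$ holds*

(a) *in the plane, exactly when $K$ contains at least five rotations, counting the identity;*

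(b) *in $R^3$, exactly when $K$ contains the rotation group of an icosahedron;*

(c) *for an irreducible finite reflection group, exactly when it is noncrystallographic or of type $G_2$, $F_4$ or $E_8$.*

*It holds for spherical symmetry when $d\ge2$, and fails for $K=\{\pm I\}$ in every dimension.*

The last theorem shows that no single $\gamma$ serves for all nonresonant groups. Let $\varphi$ be Euler's function.

**THEOREM 4.** *Let $K$ be generated by an orthogonal matrix whose eigenvalues are primitive $k$th roots of unity, $k\ge2$, and let $\nu$ be the number of distinct eigenvalues. Put*

$$\lambda=\min\Big\{\frac34,\frac{\varphi(k)}{2\nu}\Big\}\ \text{ if $k$ is a prime power},\qquad\lambda=\frac34\ \text{ otherwise}.$$

*Then $c\,n^{-\lambda}\le e_n(K)\le Cn^{-\lambda}(\log n)^{5/2}$.*

For example, a rotation of order 11 in $R^8$ with eight distinct eigenvalues gives $\lambda=5/8$. To obtain a rational $a/b\in[1/2,3/4]$, take a prime $k\equiv1\pmod{4a}$ and $d=\nu=b(k-1)/(2a)$.

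**REMARK 1.** On the line the example is simple. Multiply $f$ by a comb whose teeth are spaced at distances of order $n^{-1/2}$. The data reveal the teeth, but cannot reliably tell whether the center lies on a tooth or midway between two. The two possible shapes differ by order $n^{-1/2}$. They stay at positive Hellinger distance from $P_0$, so Lo's theorem is not contradicted.

**REMARK 2.** Our $\hat\theta_n$ is a variant of the minimum asymmetry estimator of Schuster and Narvarte (1973). Compton and Valiant (2025) also compare counts in reflected intervals of all sizes. The use of algebraic numbers with small conjugates to produce near periods is familiar from the theory of quasicrystals (Meyer, 1972). Related congruences for plane rotations are studied, for nonstatistical purposes, by Malikiosis (2015).

**REMARK 3.** We do not determine the exact value of $R$ for resonant groups, or the best $\gamma$ for every nonresonant group. We make no claim about the cost of computing $\hat\theta_n$.

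## 2. Proofs of theorems

A *slab* is a set $S=H\setminus H'$, where $H'\subset H$ are closed half-spaces. We write $T(S)=T(H)-T(H')$.

We begin with the shapes used in the lower bounds. Given a noninteger $\alpha$, fix $\eta>0$ with $2\eta<\operatorname{dist}(\alpha,Z)$. Choose an even function $u\ge0$ of period one and mean one, such that $\sqrt u$ is Lipschitz and $u(y)=0$ when $\operatorname{dist}(y,Z)\ge\eta$. For a vector $\omega$ with finite orbit, put

$$w_j(x)=\int u(\langle g\omega,x\rangle+j\alpha)\,dg,\qquad j=0,1.$$

Let $Q_j$ be the shape with density proportional to $fw_j$. Put $v=\omega/|\omega|$, and let $f_v$ be the density of $\langle v,X\rangle$ under $P_0$. Since $\nabla f$ is integrable, $f_v$ is continuous and vanishes at infinity.

**LEMMA 1.** *Let $|\omega|\to\infty$. Assume that $v$ is fixed or that $f$ is standard normal. Assume also that $\{g:g\omega=\pm\omega\}$ has a fixed Haar measure $\kappa>0$, and that for the other $g$ the angle between $g\omega$ and $\omega$ stays away from $0$ and $\pi$. Then:*

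(a) *$\int fw_j=1+o(1/|\omega|)$, $\|Q_j-P_0\|=O(1/|\omega|)$, and $Q_j\psi\to P_0\psi$ for each $\psi\in L^1(P_0)$.*

(b) *There are slabs $S$ for which $|\omega|Q_j(S)\to\mu_j$, with $\mu_0-\mu_1=\kappa\max f_v$.*

**PROOF.** Let $U$ be the periodic primitive of $u-1$ with mean zero. Suppose that a set $A$ is invariant under translation along a unit vector $e$, and that $\langle g\omega,e\rangle\ne0$. Integration by parts gives

$$\int_Af\,[u(\langle g\omega,x\rangle+j\alpha)-1]\,dx=-\frac1{\langle g\omega,e\rangle}\int_A\partial_ef\;U(\langle g\omega,x\rangle+j\alpha)\,dx.\tag{2.1}$$

By the Riemann–Lebesgue lemma, a continuous periodic function of $\langle g\omega,x\rangle$ may asymptotically be replaced by its mean when integrated against a fixed integrable function. This gives the first assertion of (a), using (2.1) with $A=R^d$, and also the third. For the second, integrate by parts on lines parallel to $g\omega$. Each line meets a half-space in an interval, and the boundary value of $f$ is at most the integral of $|\nabla f|$ on that line.

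For (b), let $r$ maximize $f_v$, and let $m$ be an integer nearest to $|\omega|r$. Take $S=\{-\eta<\langle\omega,x\rangle-m\le\eta\}$. If $g\omega=\pm\omega$, then $\int_Sf\,u(\langle g\omega,x\rangle+j\alpha)\,dx$ is $(f_v(r)+o(1))/|\omega|$ for $j=0$, and zero for $j=1$. For the other $g$, use (2.1) with $e\perp\omega$. Since $\int_S|\nabla f|\to0$, the integral is

$$P_0(S)+o(1/|\omega|)=(2\eta f_v(r)+o(1))/|\omega|$$

for both values of $j$. □

**PROOF OF THEOREM 1.** Any sequence of shapes with $\|P-P_0\|\to0$ converges weakly. It therefore converges uniformly on convex sets (Ranga Rao, 1962), and in particular on intersections of two half-spaces. The empirical process indexed by half-spaces then converges to $G$ along the sequence (van der Vaart and Wellner, 1996, Section 2.8). Averaging over $K$ shows that the risk of $\hat P_n(\cdot;\theta)$ tends to $E\ell(\|W\|)$, uniformly on our balls. Hence $R^0\le E\ell(\|W\|)$.

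Now assume (1.1). We may replace $\xi$ by its projection on the span of $K\delta$. Its orbit is then finite, because $g\xi-\xi$ has bounded integer inner products with the vectors of $K\delta$. Given $s>0$, put

$$v=\frac\xi{|\xi|},\qquad b=\frac{4s|\xi|}{\kappa\max f_v},\qquad\omega=\frac{\sqrt n\,\xi}b,\qquad\theta_1=\frac{b\,\delta}{\sqrt n}.$$

By (1.1) and Lemma 1,

$$w_1(x-\theta_1)=w_0(x),\qquad\sqrt n\,[Q_0(S)-Q_1(S)]\to4s.\tag{2.2}$$

Choose half-spaces $H_1,\dots,H_l$. If $d\ge2$, require their normals not to be parallel to any vector of $K\xi$, and put $H_{in}=H_i$. If $d=1$, obtain $H_{in}$ by moving the end point of $H_i$ to a nearest multiple of $1/\omega$. In both cases

$$Q_j(H_{in})=P_0(H_{in})+o(n^{-1/2}).\tag{2.3}$$

For $d\ge2$ this follows from (2.1) and the Riemann–Lebesgue lemma. For $d=1$ we have $\alpha\equiv1/2$ and $U(0)=U(1/2)=0$, so integration by parts again leaves no boundary term.

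Put $\psi_i(x)=\int1_{H_i}(gx)\,dg-P_0(H_i)$. The matrix $\Sigma=P_0\psi\psi^T$ is the covariance of $W_l=(W(H_i))_{i\le l}$. For fixed $h\in R^l$ and large $n$, let hypothesis $(j,h)$ have center $j\theta_1$ and shape

$$dQ_{j,h}=\big(1+n^{-1/2}\langle h,\psi-Q_j\psi\rangle\big)\,dQ_j .$$

Any finite set of these hypotheses lies in our neighborhoods when $c$ is large. By (2.3) and the invariance of $\psi$,

$$\sqrt n\,[Q_{j,h}(H_{in})-P_0(H_{in})]\to(\Sigma h)_i .$$

Also $Q_{j,h}(S)=Q_j(S)+O(1/n)$.

Given $T$, put $y_i=\sqrt n[T(H_{in})-P_0(H_{in})]$. Let $\hat\jmath$ index the nearer of $Q_0(S)$ and $Q_1(S)$ to $T(S)$. The error on a slab is at most twice the largest error on half-spaces, so

$$\sqrt n\|T-Q_{j,h}\|\ge\max\{|y-\Sigma h|_\infty,\ s\,1(\hat\jmath\ne j)\}-o(1),\tag{2.4}$$

uniformly in $T$ and the data.

Let $p_{j,h}$ be the density of one observation. By (2.2), all these densities contain the same bounded factor $w_0$. Their normalizing constants are $1+o(n^{-1/2})$. Translation of $\sqrt f$ is differentiable in $L^2$, and translation of $\psi\sqrt f$ is continuous in $L^2$. Hence

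$$\int\Big[\sqrt n\big(\sqrt{p_{j,h}}-\sqrt{p_{0,0}}\big)-\tfrac12\big(\langle h,\psi\rangle-jb\langle\delta,\nabla f\rangle/f\big)\sqrt{p_{0,0}}\Big]^2\to0 .$$

The squared scores are uniformly integrable, since $p_{0,0}\le Cf$. Their covariances converge to those under $P_0$, by Lemma 1. Under $P_0$ the two parts of the score are orthogonal, because $\psi$ is invariant and $\nabla f(gx)=g\nabla f(x)$.

Le Cam's expansion of the log likelihood now shows that the experiments converge to the observation of independent variables

$$Y\sim N(\Sigma h,\Sigma),\qquad Y'\sim N(j\sigma,1),\qquad\sigma^2=b^2\langle\delta,I(f)\delta\rangle .$$

Convergence of experiments implies convergence of Bayes risks for bounded losses and finitely supported priors (Le Cam, 1986). Thus $R$ is at least every such Bayes risk in the limit problem, with the loss obtained by applying $\ell$ to the maximum in (2.4). Since $\ell$ is uniformly continuous and the normal laws are continuous in total variation, approximation extends this bound to the prior with $j$ uniform and, independently, $h\sim N(0,A^2I)$.

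Under the posterior, $j$ and $\Sigma h$ are independent. The latter is normal, with covariance tending to $\Sigma$ as $A\to\infty$. By Anderson's (1955) inequality its mean is the best choice of $y$, whether or not $\hat\jmath=j$. The best $\hat\jmath$ errs with probability $p=\Phi(-\sigma/2)$. Therefore

$$R\ge(1-p)\,E\ell(|W_l|_\infty)+p\,E\ell(|W_l|_\infty\vee s).$$

Let the $H_i$ run through a dense sequence, so that $|W_l|_\infty\uparrow\|W\|$. This gives (1.2) with

$$\tau=\frac{\kappa\max f_v}{2|\xi|\langle\delta,I(f)\delta\rangle^{1/2}},$$

which has the stated value on the line. The strict inequality follows because a tight centered Gaussian law gives positive mass to every ball about zero.

Finally, for any $K$, the same argument with $w_0=1$ and $j=0$ alone gives $R^0\ge E\ell(\|W\|)$. □

**PROOF OF THEOREM 2.** For $f(y)=e^{-|y|}/2$ we have $\tau=1/2$. Take $s>x$, and let $\ell$ be zero on $[0,x]$ and one on $[s,\infty)$. Then (1.2) gives $\liminf\pi_n(x)\ge\Phi(-2s)$. Let $s\downarrow x$.

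For the upper bound, let $T$ be the empirical measure of the numbers $(X_{(i)}-X_{(n+1-i)})/2$, as suggested by the spread function of Bickel and Lehmann (1979). These numbers average the order statistics of the two samples $X_i-\theta$ and $\theta-X_i$. Their e.d.f. therefore lies between the e.d.f.'s of those samples, which are equally far from $P$. Massart's (1990) form of the Dvoretzky–Kiefer–Wolfowitz inequality gives the bound $2e^{-2x^2}$.

The error of $\hat P_n(\cdot;\theta)$ is half that of the e.d.f. of the $|X_i-\theta|$. This gives $2e^{-8x^2}$. □

**Construction of $\hat\theta_n$.** Let $\mathcal A_n$ be a semialgebraic family of sets which contains the slabs, is invariant under rigid motions, and picks out at most $n^C$ subsets of any $2n$ points. Slabs alone suffice except in the Appendix. With $L=\sqrt{\log n}$, define the pseudometric

$$D(Q,Q')=\max\Big\{\|Q-Q'\|,\ L^{-1}\sup_{A\in\mathcal A_n}\big|\sqrt{Q(A)}-\sqrt{Q'(A)}\big|\Big\}.$$

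For $A\in\mathcal A_n$ and $D=D(Q,Q')$,

$$|Q'(A)-Q(A)|\le2LD\sqrt{Q(A)}+L^2D^2.\tag{2.5}$$

Write $g_tx=t+g(x-t)$, and let $\hat\theta_n$ minimize $\sup_gD(P_n,P_n\circ g_t)$ over $t$. The criterion takes finitely many values. It is semialgebraic in $t$ and the data, since compact matrix groups are algebraic. Hence a Borel minimizer exists.

In the analysis we translate so that $\theta=0$, and put $t=\hat\theta_n$ and $\varepsilon=D(P_n,P)$. Uniformly in $P$,

$$E\varepsilon^2\le C/n.\tag{2.6}$$

For the half-space term this is the moment bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For the other term, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give

$$\Pr\Big\{\sup_{A\in\mathcal A_n}\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|>x\Big\}\le8n^Ce^{-nx^2/4}.$$

Put $\Gamma(x)=Lx^{3/2}+L^2x^2$, so that $E\Gamma(\varepsilon)\le Cn^{-3/4}L$. Define

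$$\rho(z)=D(P,P(\cdot+z)),\qquad q(z)=\|P-P(\cdot+z)\|,$$

$$\Psi_H(z)=\int[P(H+gz)-P(H)]\,dg .$$

Both $\rho$ and $q$ are even, subadditive and $K$-invariant, and $q\le\rho$. Let $B(z)$ be the convex hull of $Kz\cup(-Kz)$.

**LEMMA 2.** *We have $\rho(t-gt)\le4\varepsilon$ for all $g\in K$, and $q\le4\varepsilon$ on $B(t)$. Moreover,*

$$\|\hat P_n(\cdot;t)-\hat P_n(\cdot;0)\|\le\min\Big\{6\varepsilon,\ \sup_H|\Psi_H(t)|+4\Gamma(\varepsilon)\Big\}.\tag{2.7}$$

**PROOF.** The criterion is at most $2\varepsilon$ at zero, and hence also at $t$. Thus $D(P,P\circ g_t)\le4\varepsilon$. Since $P(g_tA)=P(A+g^{-1}t-t)$, the first assertion follows.

The set $\{q\le4\varepsilon\}$ is convex, because $P(H+z)$ is a monotone function of a linear form in $z$. It therefore contains $t=\int(t-gt)\,dg$, and so all of $B(t)$.

Finally, $P_n(t+gH)-P_n(gH)$ is, up to sign, the empirical mass of a slab whose probability is at most $4\varepsilon$. Replacing $P_n$ by $P$ changes it by at most $2\varepsilon$, and by (2.5) also by at most $4\Gamma(\varepsilon)$. Integrate over $g$. □

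Lemma 2 says that the vectors $t-gt$ are approximate periods of $P$. In the absence of resonance, $t$ itself is close to an integer combination of them. To make this precise, let $\mathcal E$ be the set of matrices $J=\sum m_ig_i$ with $g_i\in K$, $m_i\in Z$ and $\sum m_i=1$. The *length* of $J$ is the least possible $\sum|m_i|$. The set $\mathcal E$ is closed under products, and length is submultiplicative.

**LEMMA 3.** (a) *For every $K$ there is an integer relation*

$$\sum m_ig_i=0\qquad\text{with }M=\sum m_i\ge1.\tag{2.8}$$

(b) *If $K$ is not resonant, there is $a\ge1$ with the following property. For every $z\in R^d$ and integer $j\ge0$, some $J\in\mathcal E$ of length at most $a^j$ satisfies $Jz\in2^{-j}B(z)$.*

**PROOF.** (a) Let $K^\circ$ be the identity component, and let $V$ be the linear span of $K^\circ-K^\circ$. The tangent spaces of $K^\circ$ span $V$, since a linear form vanishing on all of them is constant on $K^\circ$. Hence, for some $r$, the sum map $(K^\circ)^r\to rI+V$ is a submersion at some point. The additive group generated by $K^\circ-K^\circ$ thus has interior in $V$, and so equals $V$.

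It follows that the Haar mean $\Pi$ of $K^\circ$, which lies in $I+V$, belongs to $\mathcal E$. If $g_1,\dots,g_M$ represent the cosets of $K^\circ$, then $\sum g_i\Pi=M\int g\,dg=0$. This is the required relation.

(b) Given $\delta$, let $\Lambda$ be the closed additive group generated by the vectors $\delta-g\delta$. If $\delta\notin\Lambda$, some character of $R^d$ is trivial on $\Lambda$ but not at $\delta$, which gives (1.1). Therefore $\delta\in\Lambda$, and so $\inf_{J\in\mathcal E}|J\delta|=0$.

Put $V_\delta=\int(g\delta)(g\delta)^T\,dg$. This matrix commutes with $K$, and its range is the span of $K\delta$. Let $\mathcal D$ be the set of $\delta$ for which $V_\delta$ is a projection. It is compact, since $|\delta|^2=\operatorname{tr}V_\delta\le d$ there. So there is a finite subset of $\mathcal E$ which contains, for each $\delta\in\mathcal D$, a matrix $J$ with $|J\delta|<1/(2\sqrt d)$. For this $J$,

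$$J\delta=V_\delta J\delta=\int\langle J\delta,g\delta\rangle\,g\delta\,dg\in\tfrac12B(\delta).$$

For arbitrary $z$, the vector $\delta=V_z^{-1/2}z$ lies in $\mathcal D$, the inverse being taken on the range. Multiplying by $V_z^{1/2}$ gives $Jz\in\frac12B(z)$, and hence $B(Jz)\subset\frac12B(z)$. Iterate, taking for $a$ the greatest length in the finite subset. □

**LEMMA 4.** *For all $H$ and $z$, $|\Psi_H(z)|\le C\,\Gamma(\rho(z))$.*

**PROOF.** Let $S$ be the slab between $H$ and $H+z$, so that $P(S)\le\rho(z)$. For any $z'$,

$$P(H+z+z')-P(H+z')-P(H+z)+P(H)=\pm[P(S+z')-P(S)].$$

Apply (2.5), replace $z,z'$ by $gz,gz'$, and integrate. This gives

$$|\Psi_H(z+z')-\Psi_H(z)-\Psi_H(z')|\le2\Gamma(\rho(z)\vee\rho(z')).$$

Now $\Psi_H$ is $K$-invariant and vanishes at zero. A bounded number of applications along (2.8) yields

$$0=\Psi_H\Big(\sum m_ig_iz\Big)=M\Psi_H(z)+O\big(\Gamma(\rho(z))\big).\qquad\square$$

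**PROOF OF THEOREM 3.** (i) The upper bound follows from (2.6) and (2.7). If $\sqrt n\,e_n(K)$ tended to zero along a subsequence, we would have $R\le E\ell(\|W\|)$. This contradicts Theorem 1 for normal $P_0$ and strictly increasing $\ell$.

(ii) By (2.8), $Mt=\sum m_i(t-g_it)$, so

$$\rho(Mt)\le C\varepsilon.\tag{2.9}$$

Choose $j$ with $N=\lfloor2^j/M\rfloor\ge1$. Take $J$ from Lemma 3(b), applied to $t$, and put $z=Jt$. Lemma 2 and (2.9) give

$$\rho(t-z)\le4a^j\varepsilon,\qquad\rho(Mz)\le Ca^j\varepsilon .$$

Let $S$ be the slab between any $H$ and $H+z$. The slabs $S+iMz$, $0\le i<N$, are disjoint and lie between $H$ and $H+NMz$. Since $NMz\in B(t)$, one of them has probability at most $4\varepsilon/N$. Hence

$$\sqrt{P(S)}\le\sqrt{4\varepsilon/N}+LN\rho(Mz).$$

As $H$ was arbitrary, this bounds $\sqrt{q(z)}$. With Lemma 4 we obtain

$$|\Psi_H(t)|\le q(z)+|\Psi_H(t-z)|\le C2^{-j}\varepsilon+C(2a)^{2j}\Gamma(\varepsilon).$$

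Take the largest $j$ with $(2a)^{2j}\le n^{1/8}$. The rate follows from (2.6) and (2.7). The assertions about risks follow from the uniform continuity of $\ell$.

(iii) When $M=1$, (2.9) and Lemma 4 give $|\Psi_H(t)|\le C\Gamma(\varepsilon)$. This proves the upper bound.

Now let $K$ be finite. Let $P$ have a spherical density with finite information which is a positive constant on $\{|x|\le2\}$. Fix a unit vector $v$ and put $\theta_1=bv/\sqrt n$. For small $b>0$, the laws of the sample under the centers $0$ and $\theta_1$ are within $1/2$ in total variation.

Put $H_r=\{\langle v,x\rangle\le r\}$ and

$$\Omega=\{x:1<\langle v,x\rangle\le1+\eta,\ |x-\langle v,x\rangle v|\le\eta\}.$$

For small $\eta$ and large $n$, $\Omega\subset gH_r\cap(\theta_1+gH_r)$ whenever $r\ge1$ and $gv\ne v$. The levels $r_i=1+ib/\sqrt n$ cut from $\Omega$ a number of complete cells of order $\sqrt n$. Under center zero these have equal probabilities of order $n^{-1/2}$. If $N_i$ are their counts, then

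$$n[\hat P_n(H_{r_i};\theta_1)-\hat P_n(H_{r_i};0)]=\kappa'(N_i-c_i).$$

Here $\kappa'$ is the fraction of $K$ fixing $v$, and $c_i$ depends only on the observations outside $\Omega$.

Condition on those observations and on the totals $N_{2i}+N_{2i+1}$. With probability tending to one, all the totals are of order $\sqrt n$. The $N_{2i}$ are then independent symmetric binomials. By the normal approximation for moderate deviations, each differs from any prescribed number by at least $cn^{1/4}L$ with probability at least $n^{-1/4}$, provided $c$ is small.

Thus $\|\hat P_n(\cdot;\theta_1)-\hat P_n(\cdot;0)\|\ge\kappa'cn^{-3/4}L$ with probability tending to one. Under one of the two centers, any $T$ misses its target by half this amount with probability at least $1/4-o(1)$. □

**PROOF OF THE COROLLARY.** Resonance passes to subgroups. The group of signed permutations is resonant, with $\xi=(1,0,\dots,0)$ and $\delta=(\frac12,\dots,\frac12)$. A group with an invariant line is resonant, by the example on the line. So is a Weyl group having a weight $\delta$ outside its root lattice: all the vectors $g\delta-\delta$ lie in that lattice, and a character separates $\delta$ from it. This covers every irreducible Weyl group except $G_2$, $F_4$ and $E_8$ (see Humphreys, 1990).

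In these three, a Coxeter element is annihilated by the cyclotomic polynomial of order 6, 12 or 30, respectively. Each of these polynomials has value one at 1, so Theorem 3(iii) applies. It applies in the same way to a plane rotation of order six.

Suppose next that an irreducible $K$ satisfies (1.1). The group $\Lambda$ in the proof of Lemma 3 is then closed, invariant, nonzero and proper. Its span and its largest linear subspace are both invariant, so it is a full lattice. Thus $K$ is finite and has integer traces. This excludes plane groups with five or more than six rotations, icosahedral groups, noncrystallographic reflection groups, and $O(d)$ for $d\ge2$.

The remaining plane groups preserve a square or an equilateral triangle, and the group of the triangle is the Weyl group $A_2$. By the classification of closed subgroups of $O(3)$, the remaining groups in $R^3$ preserve a line or a cube. □

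**PROOF OF THEOREM 4.** Let $g$ be the generator. If $k$ is not a prime power, the $k$th cyclotomic polynomial annihilates $g$ and has value one at 1. Theorem 3(iii) then gives both bounds.

Let $k$ be a power of a prime $p$, and put $\beta=\varphi(k)/\nu-1$. The upper bound follows from (2.7) if $\beta=0$, and is proved in the Appendix if $\beta>0$. The lower bound follows from Theorem 3(iii) if $\beta\ge1/2$. It remains to prove the lower bound for $0\le\beta<1/2$.

Let $\zeta=e^{2\pi i/k}$. Define a rational linear functional $F$ on $Q(\zeta)$ by $F(\zeta^i)=1/p$ for $0\le i<\varphi(k)$. On $Z[\zeta]$, the map $pF\bmod p$ is the ring homomorphism onto $Z/pZ$ which sends $\zeta$ to 1. For any unit $y$, therefore, the numbers $F(\zeta^iy)$, $i\in Z$, are all congruent modulo one to the same $\alpha\in\{1/p,\dots,(p-1)/p\}$.

Write $F=\sum_\sigma c_\sigma\sigma$, where $\sigma$ runs over the complex embeddings of $Q(\zeta)$. Let $\mathcal V$ consist of the $\nu$ embeddings for which $\sigma(\zeta)$ is an eigenvalue of $g$. It is closed under conjugation. By Dirichlet's unit theorem, the vectors $(\log|\sigma y|)_\sigma$ form a full lattice in the space of conjugation-invariant vectors with sum zero. Since $\nu\beta=\varphi(k)-\nu$, there are units $y=y_n$ with

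$$|\sigma y|\le Cn^{\beta/2}\quad(\sigma\in\mathcal V),\qquad|\sigma y|\le Cn^{-1/2}\quad(\sigma\notin\mathcal V).$$

Fix $\delta$ with a nonzero component in every eigenspace of $g$. The map $\xi\mapsto(\langle g^i\xi,\delta\rangle)_i$ has rank $\nu$. Its image consists of the real sequences in the span of the sequences $(\sigma(\zeta)^i)_i$, $\sigma\in\mathcal V$. We can thus solve $\langle g^i\xi,\delta\rangle=\sum_{\sigma\in\mathcal V}c_\sigma\sigma(\zeta^iy)$ with $|\xi|\le Cn^{\beta/2}$. Then

$$\langle g^i\xi,\delta\rangle\equiv\alpha+O(n^{-1/2})\pmod1\qquad\text{for all }i.\tag{2.10}$$

In particular, $|\xi|$ stays away from zero.

Construct $Q_0,Q_1$ with $f$ standard normal, $\eta<1/(2p)$ and $\omega=\sqrt n\,\xi$. Give $Q_j$ the center $j\theta_1$, where $\theta_1=\delta/\sqrt n$. A power of $g$ other than $\pm I$ has no real eigenvalue, so Lemma 1 applies to each of the finitely many possible values of $\alpha$. By (2.10) and the Lipschitz property of $\sqrt u$,

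$$\sup_x\big|\sqrt{w_1(x-\theta_1)}-\sqrt{w_0(x)}\big|=O(n^{-1/2}).$$

The two laws of an observation are therefore at Hellinger distance $O(n^{-1/2})$. No test distinguishes them consistently, even along a subsequence.

Under hypothesis $j$, the statistic $\hat P_n(S;j\theta_1)$ has mean $Q_j(S)$ and variance at most $Q_j(S)/n$. Since $|\omega|=o(n)$, Lemma 1 gives $|\omega|\hat P_n(S;j\theta_1)\to\mu_j$ in probability. If $|\omega|e_n(K)\to0$ along a subsequence, then $|\omega|T(S)$, for a suitable $T$, would give a consistent test. Hence

$$e_n(K)\ge c/|\omega|\ge c'n^{-(1+\beta)/2}=c'n^{-\lambda}.\qquad\square$$

## APPENDIX

We prove the upper bound of Theorem 4 when $\beta>0$. Put $\beta_0=\min(\beta,1/2)$, so that $\lambda=(1+\beta_0)/2$. By (2.7) it suffices to bound $\Psi_H(t)$ for $H=\{\langle v,x\rangle\le r\}$.

Put $b_j=\langle v,g^jt\rangle$ and $a_j=b_{j+1}-b_j$, with indices modulo $k$. Then $\sum b_j=0$. If all the $a_j$ vanish, so does $\Psi_H(t)$. Otherwise rescale $v$ and $r$ so that $\max|a_j|=1$. Let $\mu$ be the law of $\langle v,X\rangle-r$ under $P$. Then

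$$\Psi_H(t)=\int\chi\,d\mu,\qquad\chi(y)=k^{-1}\sum_j1(y\le b_j)-1(y\le0).$$

The function $\chi$ vanishes outside $[-k,k]$ and has Lebesgue integral zero. Lemma 2 gives

$$\rho(g^{j+1}t-g^jt)\le4\varepsilon,\qquad\mu((y,y+1])\le4\varepsilon\quad\text{for all }y.\tag{A1}$$

For real $\omega$, put $h(\omega)=\max_j\operatorname{dist}(\omega a_j,Z)$. This function is even and subadditive, and it equals $|\omega|$ for $|\omega|\le1/2$.

**LEMMA A1.** *For $|\omega|\ge1/2$, $h(\omega)\ge c|\omega|^{-1/\beta}$.*

**PROOF.** We may assume that $kh(\omega)<1$. Let $m_j$ be the integer nearest to $\omega a_j$. These integers are not all zero. Put $A(z)=\sum_{j=0}^{k-1}m_jz^j$ for $k$th roots of unity $z$. Always $|A(z)|\le2k|\omega|$. If $z$ is not an eigenvalue of $g$, then $\sum a_jz^j=0$, so $|A(z)|\le kh(\omega)<1$.

Some $A(z)$ is nonzero, and the product of $A$ over the conjugates of that $z$ is a nonzero integer. This forces $z$ to be primitive, and gives

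$$1\le(2k|\omega|)^\nu(kh(\omega))^{\varphi(k)-\nu}.\qquad\square$$

Define commuting operators on functions of $y$ by

$$T_j\chi(y)=\chi(y-a_j),\qquad U_N=\prod_j\Big(N^{-1}\sum_{i=0}^{N-1}T_j^i\Big)^2 .$$

**LEMMA A2.** $\sup|U_N\chi|\le CN^{-1-\beta_0}\log(2N)$.

**PROOF.** Replace each step of $\chi$ by a linear ramp of width $N^{-2}$, placed so as to obtain continuous functions $\chi_-\le\chi\le\chi_+$. Their Fourier transforms satisfy

$$|\hat\chi_\pm(\omega)|\le C\min\{N^{-2}+|\omega|,\ |\omega|^{-1},\ N^2\omega^{-2}\}.$$

The operator $U_N$ is positive, and its multiplier has modulus at most $\min\{1,(2Nh)^{-2}\}$. Hence

$$\sup|U_N\chi|\le\max_\pm\int|\hat\chi_\pm|\min\{1,(2Nh)^{-2}\}\,d\omega.\tag{A2}$$

Let $1/N\le x\le1/8$. By subadditivity and Lemma A1, two points of $\{h\le x\}$ are either within $2x$ of each other or at least $\Delta=\max(1/2,cx^{-\beta_0})$ apart. The set thus consists of clusters of diameter at most $2x$, separated by at least $\Delta$, one of which contains zero. Therefore

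$$\int_{h\le x}|\hat\chi_\pm|\le Cx^2+Cx\sum_{i\ge1}\min\{(i\Delta)^{-1},N^2(i\Delta)^{-2}\}\le Cx^{1+\beta_0}\log(2N).$$

The final bound also holds for $x>1/8$, since $\int|\hat\chi_\pm|\le C\log(2N)$. Split (A2) at the levels $x=2^i/N$. The resulting series converges because $1+\beta_0<2$. □

**PROOF OF THE UPPER BOUND.** We have $U_{2N}=U_N\prod_j[(I+T_j^N)/2]^2$ and

$$\Big(\frac{I+T_j^N}2\Big)^2-I=(T_j-I)\Big(\sum_{i<N}T_j^i\Big)\frac{3I+T_j^N}4 .$$

Telescoping the product gives

$$(U_{2N}-U_N)\chi=\sum_j(T_j-I)\psi_{jN},\qquad\psi_{jN}=V_{jN}U_N\chi .$$

Here $V_{jN}$ is a polynomial in the shifts, of degree at most $2N$ in each, whose coefficients are nonnegative and sum to $N$. So $\psi_{jN}$ vanishes outside $[-CN,CN]$. By Lemma A2 it is bounded by $CN^{-\beta_0}\log(2N)$.

We can now specify $\mathcal A_n$. Let $N_0$ be the power of two in $[\sqrt n,2\sqrt n)$. Besides the slabs, include the sets

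$$\{x:\pm\psi_{jN}(\langle v,x\rangle-r)>y\},\qquad0\le j<k,\quad N=1,2,4,\dots,N_0/2,$$

where $v$, $r$, $y$ and $b=(b_j)$ range freely. This family is semialgebraic, invariant under rigid motions, and independent of the data.

Each function involved is a fixed linear combination of indicators $1(\langle v,x\rangle-r\le\langle z,b\rangle)$, with $z\in Z^k$ and $|z|\le CN$. Its values at $2n$ points are determined by the signs of polynomially many linear forms in the $d+k+1$ variables $(v,b,r)$. These forms have polynomially many sign patterns, and varying $y$ multiplies the count by at most $2n+1$. So $\mathcal A_n$ meets the requirements of Section 2.

For the actual parameters and $y>0$, these level sets have probability at most $CN\varepsilon$, by (A1). The operator $T_j$ translates them by $g^{j+1}t-g^jt$. Applying (2.5) and (A1), and integrating over $y$, we get

$$\Big|\int(T_j-I)\psi_{jN}\,d\mu\Big|\le CN^{1/2-\beta_0}\log(2N)\,\Gamma(\varepsilon).$$

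Also $U_{N_0}\chi$ vanishes outside $[-CN_0,CN_0]$, so Lemma A2 and (A1) give

$$\Big|\int U_{N_0}\chi\,d\mu\Big|\le CN_0^{-\beta_0}\varepsilon\log n .$$

Since $U_1=I$, summing over $j$ and $N$ yields

$$\sup_H|\Psi_H(t)|\le CN_0^{1/2-\beta_0}(\log n)^2\,\Gamma(\varepsilon)+CN_0^{-\beta_0}\varepsilon\log n .$$

By (2.6), the expectation of the right side is at most $Cn^{-(1+\beta_0)/2}(\log n)^{5/2}$. □
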